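\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dfl}{\mathrm d_{\rm fl}}
\newcommand{\SOT}{S_{\rm OT}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Proj}{Proj}

\title{The Kolmogorov Barrier for Transport-Based\\ Reduced-Order Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
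\maketitle

\begin{abstract}
Transport-based reduced-order models represent each density by a map from a fixed reference and then compress these maps linearly. In one space dimension this gives exponential convergence for every analytic flow and every initial distribution. We determine what remains true in dimension $D\ge2$. For families with $d$ parameters, the worst-case Kolmogorov $r$-width of optimal transport maps, and of transport signatures, has exact order $r^{-1/(2\min\{d,D\})}$. No other continuous choice of transport maps removes the barrier: for topological reasons, every such choice is limited to the exponent $1/2$, already for the rigid rotation of a smooth density. Continuity is the cause of this barrier. We construct two randomized choices of maps, both independent of the equation and of the initial datum. The first is continuous and attains $r^{-1/2}$ up to logarithms for all $d$ and $D$. The second is discontinuous and attains stretched-exponential convergence.
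\end{abstract}

\section{Introduction}

Reduced-order models (ROMs) replace a parametrized partial differential equation by a surrogate with few degrees of freedom. If the surrogate takes values in a linear space of dimension $r$, its accuracy is limited by the Kolmogorov $r$-width of the solution set. For a moving discontinuity this width decays only like $r^{-1/2}$ \cite{OR,GU}. This is the Kolmogorov barrier, and much of nonlinear model reduction is designed to overcome it \cite{HPU}.

For density-valued solutions, a common remedy is to compress transport maps instead of densities. One fixes a reference distribution $\bar\rho$, writes each solution as $T_\#\bar\rho$, and approximates $T$ in a linear space. In one dimension the monotone map follows the flow, so an analytic velocity gives exponentially small widths however rough the initial datum is. Width estimates for one-dimensional conservation laws are proved in \cite{ELMV,Antil}.

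In higher dimensions the usual substitute for the monotone map is the optimal transport (OT) map \cite{Wang,MDC}. Yu, Hu, Li, Tong, Yang and Shen \cite{Yu} build a ROM on an equivalent quantity, the transport signature, and bound its Wasserstein error in terms of the singular values of the signature. They support the decay of these singular values by experiments, and they name multimodal families as a possible weakness of a single reference. It is known that OT maps linearize translations and dilations exactly \cite{ALR,MC}. Stability estimates \cite{Merigot,OpenAI,WW} give upper bounds for general families; for instance, the sharp one-third H\"older estimate for a uniform reference \cite{OpenAI} gives $r^{-1/(3d)}$ for $d$ parameters. We know of no earlier sharp rate for flows in dimension $D\ge2$. Nor do we know of a result deciding whether some other choice of maps can do what the monotone map does on the line.

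This paper addresses both questions. We call any rule that assigns to each distribution $\rho$ a map $S(\rho)$ with $S(\rho)_\#\bar\rho=\rho$ a \emph{transport encoding}. We study the widths of encoded solution sets when an arbitrary initial distribution is carried by an analytic flow with $d$ parameters. For $D\ge2$, Theorem~\ref{main} gives the following picture.

\begin{center}
\begin{tabular}{ll}
\toprule
Encoding & Width at rank $r$\\
\midrule
Optimal transport & exactly $r^{-1/(2\min\{d,D\})}$ in the worst case\\
Every continuous encoding & at least $(r\log r)^{-1/2}$ in the worst case\\
A random continuous encoding & at most $r^{-1/2}\log^{\kappa/2}r$ for each family\\
A random Borel encoding & at most $\exp(-cr^{1/\kappa})$ for each family\\
\bottomrule
\end{tabular}
\end{center}

The second line holds for every reference, every transport cost and every learned construction of maps, provided that the map depends continuously on the distribution. It is also a lower bound for the final Wasserstein error of the ROM. By comparison, a mixture of $r$ snapshots approximates a one-parameter family with error $O(r^{-1})$. A transport-based ROM can therefore need almost quadratically more modes than a linear one.

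The central idea is that fast decay of widths forces individual particles to move continuously. If two identical bumps are rotated by half a turn, the density returns to itself while the particles have changed bumps. A continuous encoding must undo this exchange by making particles jump, a few at a time, and these jumps recreate a moving discontinuity. A discontinuous encoding can make the particles jump together. The difficulty is then to place its discontinuities so that each flow meets few of them. We do this with random partitions of Wasserstein space that are adapted to the group of analytic flows.

The rotating pair of point masses appears in \cite{MDC} as a limit to the H\"older regularity of OT maps. A related two-valued example shows in \cite{Lavenant} that measure-valued maps need not be superpositions of regular maps. Neither work considers widths. General performance limits for nonlinear ROMs of parametric transport are studied in \cite{RW}. Our obstruction is specific to pushforward reconstruction, since the solution set on which it occurs is merely a circle.

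Section~\ref{sec:background} recalls optimal transport and widths, and Section~\ref{sec:rom} describes the class of models. Section~\ref{sec:theory} states and proves the main theorem. Section~\ref{sec:examples} gives examples and consequences, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Let $\Omega\subset\R^D$ be the closed ball of radius $R\ge2$ centered at the origin. We equip the set $\PP(\Omega)$ of probability measures on $\Omega$ with the 2-Wasserstein distance $W_2$. The reference $\bar\rho$ is a probability density on a set $\Omega_0\subset\Omega$. We write $\HH:=L^2_{\bar\rho}(\Omega_0;\R^D)$, with norm $\|\cdot\|$.

\subsection{Optimal transport}

By Brenier's theorem \cite{Brenier}, for each $\rho\in\PP(\Omega)$ there is a unique maximizer $\SOT(\rho)\in\HH$ of $\int x\cdot T(x)\,d\bar\rho$ among maps with $T_\#\bar\rho=\rho$. It is the only such map that is the gradient of a convex function $\varphi$, and $\varphi$ can be taken $R$-Lipschitz on $\R^D$. The map $\SOT:\PP(\Omega)\to\HH$ is continuous.

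Write $\SOT(\rho)=I-\nabla\phi$, where $\phi$ has mean zero on $\Omega_0$. The \emph{transport signature} of \cite{Yu} is $\Psi(\rho):=(I-\mathcal L)^{1/2}\phi$, where $\mathcal L=\nabla\cdot(\bar\rho\nabla)$ with Neumann boundary conditions. It satisfies
\begin{equation}\label{signorm}
\|\Psi(\rho)\|_{L^2(\Omega_0)}^2=\|\phi\|_{L^2(\Omega_0)}^2+\|\nabla\phi\|^2 .
\end{equation}

\subsection{Kolmogorov widths}

The Kolmogorov $r$-width of a subset $\mathcal F$ of a Hilbert space is
\[
d_r(\mathcal F):=\inf_{\dim V\le r}\ \sup_{f\in\mathcal F}\dist(f,V).
\]
It does not change if the ambient space is replaced by a closed subspace containing $\mathcal F$. For any probability law on $\mathcal F$, the singular values of the associated snapshot operator satisfy $\sum_{k>r}\sigma_k^2\le d_r(\mathcal F)^2$.

\section{ROM based on transport encodings}\label{sec:rom}

Let $\mu\mapsto\rho(\mu)\in\PP(\Omega)$, $\mu\in[0,1]^d$, be a family of solutions, where time may be one of the parameters. Let $\K:=\{\rho(\mu):\mu\in[0,1]^d\}$ be the solution set.

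\subsection{Offline stage}

A \emph{transport encoding} is a map $S$ from $\PP(\Omega)$, or from a subset of it, to $\HH$ such that $S(\rho)_\#\bar\rho=\rho$. It is \emph{continuous} if it is continuous from $W_2$ to the norm of $\HH$. No modulus of continuity and no spatial regularity of $S(\rho)$ are required. The offline stage encodes the snapshots and chooses a space $V\subset\HH$ of dimension $r$ that approximates $S(\K)$. However $V$ is chosen, its worst-case error is at least $d_r(S(\K))$.

\subsection{Online stage}

The online stage produces a map $T(\rho)\in V$ and returns $T(\rho)_\#\bar\rho$, which is automatically a probability measure. For the orthogonal projection $T(\rho)=\Proj_VS(\rho)$, coupling the two maps through $\bar\rho$ gives
\begin{equation}\label{decode}
W_2\big(T(\rho)_\#\bar\rho,\rho\big)\le\dist(S(\rho),V).
\end{equation}
Our second lower bound will apply to every continuous map $T:\K\to V$, whether or not it comes from an encoding. This includes any neural network that predicts the coefficients from the state, or from the phase of a periodic solution.

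\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions}

The first assumption concerns the reference. It includes the uniform references used in \cite{Yu}.

\begin{assumption}[Reference]\label{A1}
The set $\Omega_0$ is compact and convex with nonempty interior, and $\bar\rho$ is bounded above and below by positive constants on $\Omega_0$.
\end{assumption}

The second assumption says that the solutions are carried into one another by analytic flows. Fix $a>0$. Let $\mathcal V$ be the space of vector fields $v:\R^D\to\R^D$ that extend holomorphically to the tube $\{z\in\mathbb C^D:|\operatorname{Im}z|<a\}$ with
\[
\|v\|_{\mathcal V}:=|v(0)|+\sup_{|\operatorname{Im}z|<a}\|\nabla v(z)\|_{\rm op}<\infty .
\]
Let $\G(\ell)$ be the set of flow maps, over a finite time interval, of piecewise continuous curves $t\mapsto v_t\in\mathcal V$ with $\int\|v_t\|_{\mathcal V}\,dt\le\ell$. This set is closed under inversion, and $\G(\ell)\circ\G(\ell')\subset\G(\ell+\ell')$. Hence
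\[
\dfl(\rho,\rho'):=\inf\{\ell:\ \rho'=\Phi_\#\rho\text{ for some }\Phi\in\G(\ell)\}
\]
is a pseudometric with values in $[0,\infty]$. We call its closed balls \emph{flow balls}.

\begin{assumption}[Analytic transport]\label{A2}
For all $\mu,\mu'\in[0,1]^d$, we have $\dfl(\rho(\mu),\rho(\mu'))\le L|\mu-\mu'|$. We then call $\K$ a \emph{$(d,L)$-family}.
\end{assumption}

\begin{remark}[Motivation for Assumption~\ref{A2}]
Consider $\partial_t\rho+\nabla\cdot(\rho v_\alpha)=0$ with $\mu=(\alpha,t)$ and an arbitrary initial measure $\rho_0$, and suppose that the solutions stay in $\Omega$. Let $v_\alpha$ be bounded and holomorphic on a tube, with $C^1$ dependence on $\alpha$ in the supremum norm. The field $(\alpha_1\cos2\pi x_2,\alpha_2\sin2\pi x_1)$ of \cite{Yu} is an example. Then $\rho(\mu)=(F_\mu)_\#\rho_0$, where $F_\mu$ is the flow. The fields $(\partial_{\mu_i}F_\mu)\circ F_\mu^{-1}$ are bounded and holomorphic on a thinner tube, so Assumption~\ref{A2} holds for suitable $a$ and $L$.
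\end{remark}

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $D,d,R,a,L$ and $\bar\rho$.

\subsection{Main Result}

We first record two elementary facts, one on flows and one on couplings. Let $\Pi_n$ be the space of polynomial maps $\R^D\to\R^D$ of degree at most $n$ in each variable. Its dimension is $D(n+1)^D$.

\begin{lemma}\label{flows}
Every $\Phi\in\G(\ell)$ satisfies
\begin{equation}\label{gronwall}
\Lip(\Phi-I)\le e^\ell-1,\qquad|\Phi(x)-x|\le(e^\ell-1)(1+|x|),
\end{equation}
and, with constants that also depend on $\ell$,
\begin{equation}\label{poly}
\inf_{P\in\Pi_n}\|\Phi-P\|_{C(\Omega)}\le Ce^{-cn}.
\end{equation}
For $0<\delta\le1/2$, the set $\G(1)$ contains a $\delta$-net for the norm of $C(\Omega)$ with at most $\exp(C\log^{D+1}(1/\delta))$ elements.
\end{lemma}

\begin{proof}
Gr\"onwall's inequality gives \eqref{gronwall}. A field $v\in\mathcal V$ is real on $\R^D$, so $|\operatorname{Im}v(z)|\le\|v\|_{\mathcal V}|\operatorname{Im}z|$. Hence $\Phi$ extends holomorphically to $|\operatorname{Im}z|<ae^{-\ell}$, where $1+|\Phi(z)|\le e^\ell(1+|z|)$. Truncating its tensor Chebyshev series on $[-R,R]^D$ gives \eqref{poly}. For the last claim, take $n\asymp\log(1/\delta)$. The approximating polynomials lie in a bounded subset of $\Pi_n$, which is covered by $(C/\delta)^{\dim\Pi_n}$ balls of radius $\delta/4$.
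\end{proof}

When $D=1$, we have $\SOT(\Phi_\#\rho)=\Phi\circ\SOT(\rho)$. Thus \eqref{poly} gives $d_r(\SOT(\K))\le Ce^{-cr}$ for every $(d,L)$-family on the line.

\begin{lemma}\label{coupling}
Let $Y\in\HH$, $\nu\in\PP(\Omega)$ and $\delta>0$. There is $Y'\in\HH$ with $Y'_\#\bar\rho=\nu$ and $\|Y-Y'\|\le W_2(Y_\#\bar\rho,\nu)+\delta$.
\end{lemma}

\begin{proof}
Approximate $Y$ within $\delta/2$ by a map $\widetilde Y$ with finitely many values $y_i$. Disintegrate an optimal plan between $\widetilde Y_\#\bar\rho$ and $\nu$ into conditional laws $\nu_i$. The normalized restriction of $\bar\rho$ to $\{\widetilde Y=y_i\}$ has no atoms, so some map pushes it to $\nu_i$. These maps together define $Y'$.
\end{proof}

We now state the main result. Let $O_t$ be the rotation by the angle $t$ in the $(x_1,x_2)$-plane. For every $\rho_0\in\PP(\Omega)$, the set $\{(O_t)_\#\rho_0:0\le t\le\pi\}$ is a $(1,\pi)$-family.

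\begin{theorem}\label{main}
Let $D\ge2$, $d\ge1$, $L>0$ and $m:=\min\{d,D\}$. Suppose that Assumption~\ref{A1} holds. The following estimates hold for all $r\ge1$.
\begin{enumerate}
\item[(i)] \emph{Optimal transport.} Every $(d,L)$-family satisfies
\[
d_r(\SOT(\K))\le Cr^{-1/(2m)} .
\]
There is a $(d,L)$-family with $d_r(\SOT(\K))\ge cr^{-1/(2m)}$. Both statements also hold for the transport signatures $\Psi(\K)$.

\item[(ii)] \emph{All continuous encodings.} Let $\rho_0\in\PP(\Omega)$ be invariant under $O_\pi$. Let $\K=\{(O_t)_\#\rho_0:0\le t\le\pi\}$ and $\sigma:=W_2\big(\rho_0,\frac12\delta_{e_1}+\frac12\delta_{-e_1}\big)$. For every subspace $V\subset\HH$ of dimension at most $r$ and every continuous map $T:\K\to V$,
\begin{equation}\label{barrier}
\max_{\rho\in\K}W_2\big(T(\rho)_\#\bar\rho,\rho\big)\ge\frac{c}{\sqrt{r\log(2r)}}-\sigma ,
\end{equation}
where $c$ is an absolute constant. For every continuous encoding $S$ on $\K$, the width $d_r(S(\K))$ obeys the same lower bound. If $\supp\rho_0$ does not meet $\{x_1=0\}$, then also
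\begin{equation}\label{diverge}
\sum_{r\ge1}r^{-1/2}\,d_r(S(\K))=\infty .
\end{equation}

\item[(iii)] \emph{Random encodings.} There are a constant $\kappa=\kappa(d,D)$, a random continuous encoding $S_{\rm c}$ and a random Borel encoding $S_{\rm b}$ with the following property. Both encodings are defined on all of $\PP(\Omega)$, and their construction uses only $D,d,R,a$ and $\bar\rho$. For each $(d,L)$-family there is a random variable $A\ge1$, independent of $r$ and with $\E A\le C$, such that
\[
d_r(S_{\rm c}(\K))\le CA\,r^{-1/2}\log^{\kappa/2}(2r),\qquad
d_r(S_{\rm b}(\K))\le C\exp\big(-c(r/A)^{1/\kappa}\big).
\]
\end{enumerate}
\end{theorem}

Estimate \eqref{diverge} allows $\rho_0$ to be a $C^\infty$ density, and it excludes every rate $r^{-1/2-\delta}$ with $\delta>0$. Parts (ii) and (iii) use only that $\bar\rho$ has no atoms.

The proof has four components: an upper bound for OT, a matching lower bound, the obstruction for continuous encodings, and the random construction. We treat them in this order and then combine them.

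\paragraph{$\bullet$ Upper bound for optimal transport.}
We show that OT maps are Lipschitz in $L^1$ under Lipschitz deformations of the target. Bounding a map error by the duality gap, through the integrated regularity of convex functions, is the strategy of \cite{Merigot,WW}. Here the gap is in turn bounded by the map error itself, which gives a linear estimate.

\begin{lemma}[Stability under deformations]\label{stability}
Let $\Phi=I+u$ be a homeomorphism of $\R^D$ with $u$ Lipschitz, and let $\rho$ and $\Phi_\#\rho$ belong to $\PP(\Omega)$. Then
\[
\|\SOT(\Phi_\#\rho)-\SOT(\rho)\|_{L^1_{\bar\rho}}\le C\Lip(u)+\|u\|_{L^1_\rho}.
\]
\end{lemma}

\begin{proof}
Let $T=\SOT(\rho)=\nabla\varphi$, $U=\Phi^{-1}\circ\SOT(\Phi_\#\rho)$ and $\Delta=\|U-T\|_{L^1_{\bar\rho}}$. Both $T$ and $U$ push $\bar\rho$ to $\rho$. The Legendre transform $\varphi^*$ satisfies $\varphi^*(T(x))=x\cdot T(x)-\varphi(x)$, so it is $\rho$-integrable and
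\[
\Gamma:=\int\big[\varphi(x)+\varphi^*(U(x))-x\cdot U(x)\big]d\bar\rho=\int x\cdot(T-U)\,d\bar\rho .
\]
Since $\Phi\circ U$ is optimal and $\Phi\circ T$ has the same law, $\int x\cdot\Phi(T)\,d\bar\rho\le\int x\cdot\Phi(U)\,d\bar\rho$. Therefore
\begin{equation}\label{gapup}
\Gamma\le\int x\cdot\big(u(U)-u(T)\big)\,d\bar\rho\le R\Lip(u)\,\Delta .
\end{equation}

Next we bound $\Gamma$ from below. Let $G(x,h)=\varphi(x+h)-\varphi(x)-h\cdot T(x)$. The inequality $\varphi^*(U)\ge(x+h)\cdot U-\varphi(x+h)$ shows that the bracket in the definition of $\Gamma$ is at least $h\cdot(U-T)-G(x,h)$, for every $h$. The function $G(x,\cdot)$ is convex and nonnegative. If $|h|\le t$ and $s=\sqrt D\,t$, then $h$ lies in the convex hull of the points $\pm se_i$, and so
\[
G(x,h)\le\sum_{i=1}^D\big[\varphi(x+se_i)-2\varphi(x)+\varphi(x-se_i)\big].
\]
Since $\varphi$ is convex and $R$-Lipschitz, the $i$th summand has integral at most $2Rs^2$ along each line parallel to $e_i$. The sum therefore has $\bar\rho$-integral at most $C_1t^2$, where $C_1=D^2(2R)^D\sup\bar\rho$. Choosing $h$ of length $t$ in the direction of $U(x)-T(x)$ gives $\Gamma\ge t\Delta-C_1t^2$. Optimizing over $t$ gives $\Gamma\ge\Delta^2/(4C_1)$.

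With \eqref{gapup}, we obtain $\Delta\le4C_1R\Lip(u)$. Finally, $\SOT(\Phi_\#\rho)-T=(U-T)+u(U)$.
\end{proof}

\begin{lemma}[Upper bound]\label{upper}
Every $(d,L)$-family satisfies $d_r(\SOT(\K))\le Cr^{-1/(2m)}$.
\end{lemma}

\begin{proof}
All the maps are bounded by $R$. Lemma~\ref{stability} and \eqref{gronwall} therefore give
\[
\|\SOT(\rho(\mu))-\SOT(\rho(\mu'))\|^2\le C|\mu-\mu'| .
\]
The span of the maps at a grid of at most $r$ parameters has error at most $Cr^{-1/(2d)}$.

For the other bound, the Hessian of $\varphi$ is a positive semidefinite measure. Its mass on $[-R,R]^D$ is controlled by that of its trace, which is at most $C$ by the divergence theorem. By the Poincar\'e inequality for functions of bounded variation, averaging $\nabla\varphi$ over cubes of side $h$ causes an $L^1$ error of at most $Ch$. The $L^2$ error is then at most $Ch^{1/2}$. Taking $h\asymp r^{-1/D}$ gives $Cr^{-1/(2D)}$.
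\end{proof}

\paragraph{$\bullet$ Lower bound for optimal transport.}
The OT map to a finite set of points jumps across hyperplanes, so we need the widths of families of half-spaces. For $x=(x',x_D)$ and $p=(\xi,\beta)$ in $\R^{D-1}\times\R$, let
\[
h_p(x):=\one\{x_D+\xi\cdot x'>\beta\}.
\]
The order $r^{-1/(2D)}$ for the family of all half-spaces is known \cite{SX}. We need a local version for subfamilies, and we include a full proof.

\begin{lemma}[Half-spaces]\label{halfspaces}
Let $B\subset\R^D$ be an open ball that meets the hyperplane with parameter $p^0$. Let $1\le m\le D$ and $\Theta\subset\R^D$. Suppose that, for every neighborhood $U$ of $p^0$, the projection of $\Theta\cap U$ onto the first $m$ coordinates has nonempty interior. Then, in $L^2(B)$,
\[
d_r(\{h_p:p\in\Theta\})\ge cr^{-1/(2m)},\qquad c=c(\Theta,B)>0 .
\]
\end{lemma}

\begin{proof}
Let $x^*\in B$ lie on the hyperplane of $p^0=(\xi^0,\beta^0)$. Substitute $x=x^*+(\delta y',\delta^2y_D-\delta\xi^0\cdot y')$ with $\delta$ small. The parameters change by an affine bijection that sends $p^0$ to $0$ and $\xi$ to $(\xi-\xi^0)/\delta$, so the hypothesis is preserved. We may therefore replace $B$ by $Q'=[-1,1]^{D-1}\times[-3D,3D]$ and assume that $\Theta\subset[-1,1]^D$ has a projection containing a cube $\Sigma_0\subset\R^m$. Set
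\[
\Sigma=\Sigma_0\times[-1,1]^{D-m},\qquad Q=[-1,1]^{D-1}\times[-D,D].
\]

\emph{Step 1: the full family.} We show that
\begin{equation}\label{full}
d_r(\{h_p:p\in\Sigma\})\ge cr^{-1/(2D)}\quad\text{in }L^2(Q).
\end{equation}
Define $\mathcal R:L^2(\Sigma)\to L^2(Q)$ by $\mathcal Rg=\int_\Sigma g(p)h_p\,dp$. If $g=\partial_\beta G$ with $G$ smooth and compactly supported inside $\Sigma$, then $\mathcal Rg(x)=\int G(\xi,x_D+\xi\cdot x')\,d\xi$. For $x'\in[-1,1]^{D-1}$, this expression vanishes when $|x_D|>D$, and its Fourier transform in $x_D$ is $\widehat G(-\tau x',\tau)$. Plancherel's theorem and the substitution $\omega=-\tau x'$ give
\begin{equation}\label{slice}
\|\mathcal Rg\|_{L^2(Q)}^2=\frac1{2\pi}\int_{|\omega|_\infty\le|\tau|}|\widehat g(\omega,\tau)|^2\,|\tau|^{-D-1}\,d\omega\,d\tau .
\end{equation}

Fix a nonzero $\chi\in C_c^\infty((0,1)^D)$. Let $G$ be a linear combination of disjointly supported translates of $\chi(n\xi,Mn\beta)$ inside $\Sigma$, and let $g=\partial_\beta G$. For a constant $C_\chi\ge1$ that depends only on $\chi$,
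\[
\|\nabla_\xi g\|_2\le C_\chi n\|g\|_2,\qquad\|\partial_\beta g\|_2\le C_\chi Mn\|g\|_2,\qquad\|G\|_2\le\frac{C_\chi}{Mn}\|g\|_2 .
\]
Thus each of the regions $|\omega|>2C_\chi n$, $|\tau|>2C_\chi Mn$ and $|\tau|<Mn/(2C_\chi)$ carries at most a quarter of $\|\widehat g\|_2^2$. Take $M=4C_\chi^2$. Outside the three regions we have $|\omega|\le|\tau|\le Cn$, so \eqref{slice} gives
\[
\|\mathcal Rg\|_{L^2(Q)}^2\ge cn^{-D-1}\|g\|_2^2 .
\]
For a suitable $n\asymp r^{1/D}$, these functions $g$ form a space of dimension at least $2r$. If $\dim V\le r$, this space contains $r$ orthonormal functions with $\mathcal Rg\perp V$. Computing a Hilbert--Schmidt norm, we find
\[
\int_\Sigma\dist(h_p,V)^2\,dp=\|(I-\Proj_V)\mathcal R\|_{\rm HS}^2\ge crn^{-D-1}\ge cr^{-1/D}.
\]
This proves \eqref{full}.

\emph{Step 2: shearing the subfamily.} Suppose that a space $V$ of dimension at most $r$ approximates every $h_p$, $p\in\Theta$, within $\varepsilon\in(0,1]$ in $L^2(Q')$. Every point of $\Sigma$ has the form $p+q$ with $p\in\Theta$ and $q=(\zeta,\gamma)\in\{0\}^m\times[-2,2]^{D-m}$. Moreover,
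\[
h_{p+q}=h_p\circ J_q,\qquad J_q(x):=(x',\,x_D+\zeta\cdot x'-\gamma).
\]
The map $J_q$ preserves volume and sends $Q$ into $Q'$. Also, $\|h_p-h_{\tilde p}\|_{L^2(Q)}^2\le C|p-\tilde p|$. Let $q$ run through an $\varepsilon^2$-net with at most $C\varepsilon^{-2(D-m)}$ points. The sum of the spaces $V\circ J_q$ approximates the full family within $C\varepsilon$. By \eqref{full}, $\varepsilon\ge c\,(r\varepsilon^{-2(D-m)})^{-1/(2D)}$, that is, $\varepsilon^{2m}\ge c/r$.
\end{proof}

\begin{lemma}[Lower bound]\label{lower}
There is a $(d,L)$-family with $d_r(\SOT(\K))\ge cr^{-1/(2m)}$ for all $r$.
\end{lemma}

\begin{proof}
We use equal masses at two or three distinct points $y_i$ that depend smoothly on $m$ parameters. Any remaining parameters are ignored. The Gaussian kernel matrix at distinct points is invertible, so any velocities of the points are matched by a field $\sum_ic_ie^{-|x-y_i|^2}\in\mathcal V$, with locally uniform bounds. After restriction to a small parameter box and rescaling, we therefore have a $(d,L)$-family.

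Take $y_0=0$ and $y_1=(\xi,1)$. The OT map is $\nabla\max_i\ell_i$, where $\ell_i(x)=y_i\cdot x-\beta_i$ and $\beta_0=0$. The numbers $\beta_i$ are unique because $\Omega_0$ is convex and every cell has positive mass. They are bounded, and the cell masses are continuous in $(y_i,\beta_i)$. Hence the $\beta_i$ depend continuously on the points.

If $m<D$, use only $y_0$ and $y_1$, with $\xi\in\R^m\times\{0\}$ near the origin. The last component of the OT map is $h_{(\xi,\beta_1(\xi))}$. Its hyperplane bisects $\bar\rho$ and so meets the interior of $\Omega_0$. Lemma~\ref{halfspaces} applies on a ball $B\subset\Omega_0$.

If $m=D$, we must also move the offset $\beta_1$. Add the point
\[
y_2(t)=\tfrac12e_D+\tfrac32\big(\cos(\pi t)\,e_D+\sin(\pi t)\,e_1\big),\qquad0\le t\le1 .
\]
Let $q_1<q_2$ be the $\frac13$- and $\frac23$-quantiles of $x_D$ under $\bar\rho$. For $\xi=0$ and $t\in\{0,1\}$, the three points lie on the $x_D$-axis and the cells are slabs. This gives $\beta_1(0,0)=q_1$ and $\beta_1(0,1)=q_2$. Let $t_*<1$ be the last time at which $\beta_1(0,t)=q_1$.

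At $(\xi,t)=(0,t_*)$, the cell of $y_0$ is contained in $\{\ell_1\le0\}$, and both sets have mass $1/3$. Hence $\ell_2\le0$ on $\Omega_0\cap\{\ell_1\le0\}$. Choose an interior point $x^*$ of $\Omega_0$ with $\ell_1(x^*)=0$. If $\ell_2(x^*)=0$, then $\ell_2=\lambda\ell_1$ with $\lambda\ge0$, and $\lambda\notin\{0,1\}$ because the points are distinct. The cell of $y_1$ or of $y_2$ would then be null, which is impossible.

Thus $\ell_2<0$ on a fixed ball $B\subset\Omega_0$ around $x^*$, for all $(\xi,t)$ near $(0,t_*)$. On $B$, the last component of the OT map is $h_{(\xi,\beta_1(\xi,t))}$. For every $t_1>t_*$ we have $\beta_1(0,t_1)\ne\beta_1(0,t_*)$. By continuity and the intermediate value theorem, the values $\beta_1(\xi,t)$, $t\in[t_*,t_1]$, cover one fixed interval for all small $\xi$. Since $t_1$ can be arbitrarily close to $t_*$, Lemma~\ref{halfspaces} applies with $p^0=(0,q_1)$.
\end{proof}

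\paragraph{$\bullet$ Obstruction for continuous encodings.}
The next lemma says that a function with values close to $\pm1$ cannot be deformed into its negative inside a space of small dimension. Its first step is a form of the outlier removal of Dunagan and Vempala \cite{DV}.

\begin{lemma}[Reversing signs]\label{signs}
Let $F\subset L^2_{\bar\rho}(\Omega_0)$ have dimension $k\ge1$. Let $t\mapsto f_t\in F$ be continuous on $[0,\pi]$, with $f_\pi=-f_0$. Then, for an absolute constant $c$,
\[
\varepsilon:=\max_t\big\||f_t|-1\big\|\ge\frac c{\sqrt{k\log(2k)}} .
\]
\end{lemma}

\begin{proof}
We may assume that $\varepsilon\le1/8$. Let $X(x)\in\R^k$ list an orthonormal basis of $F$. Set $\lambda=(100k)^{-2}$ and $\Lambda^2=2k\log(1+1/\lambda)$. For measurable $w:\Omega_0\to[0,1]$, define
\[
G_w=\lambda I+\int wXX^\top d\bar\rho,\qquad\mathcal J(w)=\log\det G_w+\Lambda^2\int(1-w)\,d\bar\rho .
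\]
The functional $\mathcal J$ is weak-$*$ continuous on a weak-$*$ compact set, so it has a minimizer $w$. We have $\mathcal J(w)\le\mathcal J(1)=k\log(1+\lambda)$ and $\log\det G_w\ge k\log\lambda$. Hence $\int(1-w)\,d\bar\rho\le1/2$, and the set $E=\{w>0\}$ has mass at least $1/2$.

For a measurable set $B$, differentiate $\mathcal J((1-s\one_B)w)$ at $s=0^+$. Minimality gives $\int_Bw\,(\Lambda^2-X^\top G_w^{-1}X)\,d\bar\rho\ge0$. Thus $X^\top G_w^{-1}X\le\Lambda^2$ almost everywhere on $E$. By the Cauchy--Schwarz inequality, every $f\in F$ satisfies
\begin{equation}\label{leverage}
|f(x)|^2\le\Lambda^2\big(\|f\one_E\|^2+\lambda\|f\|^2\big)\qquad\text{for almost every }x\in E .
\end{equation}

Now $\|(f_\pi-f_0)\one_E\|=2\|f_0\one_E\|\ge2(2^{-1/2}-\varepsilon)>1$. By continuity there is a time $t$ with $\|(f_t-f_0)\one_E\|=1/(2\Lambda)$. We have $\|f_t-f_0\|\le3$. Also $9\lambda\Lambda^2\le0.18$, since $\log(1+s^2)\le s$ for $s\ge0$. Hence \eqref{leverage} gives $|f_t-f_0|\le1$ almost everywhere on $E$.

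Real numbers $y,y'$ with $|y-y'|\le1$ satisfy $|y-y'|\le\big||y|-1\big|+\big||y'|-1\big|$. For equal signs this is the triangle inequality, and for opposite signs the right side equals $2-|y-y'|$. Taking norms on $E$ yields $1/(2\Lambda)\le2\varepsilon$.
\end{proof}

For densities that are not concentrated near two points, we use the following general principle.

\begin{lemma}[Small widths force continuous particles]\label{particles}
Let $\K\subset\PP(\Omega)$ be compact, and suppose that $\{(\rho,y):\rho\in\K,\ y\in\supp\rho\}$ is closed. Let $S$ be a continuous encoding on $\K$ with $\sum_rr^{-1/2}d_r(S(\K))<\infty$. Then there are representatives $Y(\rho,\cdot)$ of $S(\rho)$ such that, for almost every $x$, the map $\rho\mapsto Y(\rho,x)$ is continuous and $Y(\rho,x)\in\supp\rho$ for all $\rho\in\K$.
\end{lemma}

\begin{proof}
Let $\delta_j=d_{2^j}(S(\K))+2^{-j}$. Cauchy condensation gives $\sum_j2^{j/2}\delta_j<\infty$. Choose spaces $V_j$ of dimension at most $2^j$ that approximate $S(\K)$ within $\delta_j$. Set
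\[
g_j(\rho)=(\Proj_{V_{j+1}}-\Proj_{V_j})S(\rho),\qquad\text{so that }\|g_j(\rho)\|\le2\delta_j .
\]
Expand $g_j(\rho)$ in an orthonormal basis $(u_{j,i})_i$ of $V_j+V_{j+1}$, with fixed representatives. The coefficients are continuous in $\rho$, and
\[
\int\sup_\rho|g_j(\rho)(x)|\,d\bar\rho\le2\delta_j\int\Big(\sum_i|u_{j,i}(x)|^2\Big)^{1/2}d\bar\rho\le2\delta_j\sqrt{3\cdot2^j}.
\]
These bounds are summable. For almost every $x$, the series
\[
Y(\rho,x)=\Proj_{V_0}S(\rho)(x)+\sum_{j\ge0}g_j(\rho)(x)
\]
therefore converges uniformly in $\rho$ to a continuous function. For each $\rho$ it also converges to $S(\rho)$ in $\HH$, so $Y(\rho,x)\in\supp\rho$ for almost every $x$. Outside one null set, this inclusion holds on a countable dense subset of $\K$. The closedness hypothesis extends it to all of $\K$.
\end{proof}

The closedness hypothesis holds whenever $\K$ consists of the images of one measure under a compact set of homeomorphisms, such as a set of rotations.

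\paragraph{$\bullet$ Random encodings.}
At resolution $\varepsilon$, Wasserstein space has about $\varepsilon^{-D}$ dimensions, while analytic flows explore only a power of $\log(1/\varepsilon)$ of them. We construct a partition of unity whose overlap along flows depends only on the second number. We begin with a smoothing lemma that will be used twice.

\begin{lemma}[Smoothing]\label{smoothing}
Let $(X,\mathrm d)$ be a pseudometric space, with infinite distances allowed. Let $q_z:X\to[0,1]$ be finitely many functions with $\sum_zq_z\ge1$. For $\eta>0$ and an integer $k\ge1$, set
\[
p_z(y)=\sup_{y'\in X}\big(1-\mathrm d(y,y')/\eta\big)_+^k\,q_z(y').
\]
If $x\in X$ satisfies $2^k\ge2e\sum_z\sup_{B(x,2\eta)}q_z$, then on the closed ball $B=B(x,\eta/(4k))$,
\[
1\le\sum_z\sup_Bp_z\le2e\sum_z\inf_Bp_z .
\]
\end{lemma}

\begin{proof}
The first inequality follows from $p_z\ge q_z$. Let $y_1,y_2\in B$ and $\mathrm d(y_1,y')<\eta$, so that $y'\in B(x,2\eta)$. The numbers $s_i=(1-\mathrm d(y_i,y')/\eta)_+$ satisfy
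\[
s_1\le s_2+\tfrac1{2k}\le\big(1+\tfrac1k\big)\max\{s_2,\tfrac12\}.
\]
Thus $s_1^k\le es_2^k+e2^{-k}$, and $\sup_Bp_z\le e\inf_Bp_z+e2^{-k}\sup_{B(x,2\eta)}q_z$. After summation over $z$, the last term is at most $1/2$. It can be absorbed by the first inequality.
\end{proof}

The random step below adapts the exponential-shift clustering of Miller, Peng and Xu \cite{MPX}, in the form used for sparse partitions by Filtser \cite{Filtser}.

\begin{lemma}[Partitions adapted to flows]\label{partition}
Let $0<\varepsilon\le1/2$ and $0<\eta\le1/4$. There are an integer $k\le C\log^{D+1}(1/\varepsilon)$, finitely many deterministic sets $U_z\subset\PP(\Omega)$, and a random continuous partition of unity $(\theta_z)$ on $\PP(\Omega)$ with $\{\theta_z>0\}\subset U_z$, such that:
\begin{enumerate}
\item[(a)] If $\rho,\rho'\in U_z$, then $W_2(\Phi_\#\rho,\rho')\le6\varepsilon$ for some $\Phi\in\G(2\eta)$.
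\item[(b)] Fix a flow ball in $\PP(\Omega)$ of radius $\eta/(4k)$. The number $N$ of functions $\theta_z$ that do not vanish identically on it satisfies $\mathbb P(N>20s)\le2e^{-s}$ for all $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega'$ be the closed ball of radius $e(1+R)$ centered at the origin, which contains $\Phi(\Omega)$ for every $\Phi\in\G(1)$. Let $X=\PP(\Omega')$. Rounding positions to a grid of spacing $c\varepsilon$, and masses to a precision $c\varepsilon^{D+2}$, gives an $\varepsilon$-net $Z$ of $(X,W_2)$ with $\log|Z|\le C\varepsilon^{-D-1}$.

\emph{Smoothing in $W_2$.} Apply Lemma~\ref{smoothing} to the functions $\one\{W_2(\cdot,z)\le\varepsilon\}$, $z\in Z$, with scale $\varepsilon$ and exponent $k_1=\lceil\log_2(2e|Z|)\rceil$. Divide the resulting functions by their sum. We obtain a $W_2$-Lipschitz partition of unity $(q_z)$ on $X$, and $q_z(\rho)>0$ implies $W_2(\rho,z)\le2\varepsilon$. On every $W_2$-ball $B$ of radius $\delta=\varepsilon/(4k_1)\ge c\varepsilon^{D+2}$, we have $\sum_z\sup_Bq_z\le2e$.

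\emph{Smoothing in $\dfl$.} Let $\rho\in\PP(\Omega)$. The flow ball in $X$ of radius $2\eta$ around $\rho$ is contained in $\{\Phi_\#\rho:\Phi\in\G(1)\}$. By Lemma~\ref{flows}, it is covered by $\exp(C\log^{D+1}(1/\varepsilon))$ balls of $W_2$-radius $\delta$. Hence Lemma~\ref{smoothing} applies to $(q_z)$ and $\dfl$ at every $\rho\in\PP(\Omega)$, with a single exponent $k\le C\log^{D+1}(1/\varepsilon)$. On $\PP(\Omega)$, the resulting functions are
\[
p_z(\rho)=\sup\big\{(1-\ell/\eta)^k\,q_z(\Phi_\#\rho):\ 0\le\ell<\eta,\ \Phi\in\G(\ell)\big\}.
\]
They are $W_2$-continuous, because the maps $\Phi$ are uniformly Lipschitz.

Let $U_z=\{\rho\in\PP(\Omega):p_z(\rho)>0\}$. If $\rho,\rho'\in U_z$, there are $\Phi_1,\Phi_2\in\G(\eta)$ with $W_2((\Phi_1)_\#\rho,(\Phi_2)_\#\rho')\le4\varepsilon$. Since $4e^{1/4}<6$, the map $\Phi=\Phi_2^{-1}\circ\Phi_1$ proves (a).

\emph{Random selection.} Let $E_z$ be independent exponential variables of mean one. Define $\theta_z(\rho)$ by normalizing the numbers
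\[
\Big(\frac{2p_z(\rho)}{E_z}-\max_{z'}\frac{p_{z'}(\rho)}{E_{z'}}\Big)_+
\]
to have sum one. At least one of these numbers is positive, so the $\theta_z$ are well defined and continuous. They vanish outside $U_z$.

Let $p_z^+$ and $p_z^-$ be the supremum and infimum of $p_z$ on the ball in (b), and let $p^\pm=\sum_zp_z^\pm$. Lemma~\ref{smoothing} gives $0<p^+\le2ep^-$. The variable $\tau=\min_zE_z/p_z^-$ is exponential with rate $p^-$, so $\mathbb P(\tau>s/p^-)=e^{-s}$. If $\theta_z$ is positive somewhere on the ball, then $E_z<2p_z^+\tau$. On the event $\tau\le s/p^-$ we therefore have
\[
N\le N':=\#\{z:E_z<2sp_z^+/p^-\}.
\]
The variable $N'$ is a sum of independent indicators with total mean at most $4es$. Hence $\mathbb P(N'>20s)\le\exp(4e(e-1)s-20s)\le e^{-s}$, which proves (b).
\end{proof}

We now link these partitions across scales. The nested intervals in the last step follow the simultaneous Skorokhod representation of Blackwell and Dubins \cite{BD}.

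\begin{lemma}[Construction of the encodings]\label{construction}
Statement (iii) of Theorem~\ref{main} holds.
\end{lemma}

\begin{proof}
By Lemma~\ref{partition}(b), there is $\gamma=\gamma(d)\ge1$ such that $\E N^d\le\gamma^d$ for every such count $N$. Set
\[
b=2^{D+4}\gamma,\qquad\varepsilon_j=\exp(-2^j),\qquad\eta_j=b^{-j},\qquad j\ge1 .
\]
Apply Lemma~\ref{partition} with $(\varepsilon_j,\eta_j)$, independently for each $j$. This gives sets $U_z^j$, functions $\theta_z^j$ and integers $k_j\le C2^{(D+1)j}$. Fix an order on each index set.

\emph{Step 1: a tree of maps.} For a word $w=(z_1,\dots,z_j)$, let $U_w=\bigcap_iU^i_{z_i}$ and $\theta_w=\prod_i\theta^i_{z_i}$. Discard the words with $U_w=\emptyset$, for which $\theta_w\equiv0$. For each remaining word choose $\rho_w\in U_w$.

We define maps $T_w\in\HH$ with law $\rho_w$ by induction. For words of length one, take any such map. Let $w'$ extend a word $w$ of length $j$ by one letter. Both $\rho_w$ and $\rho_{w'}$ lie in $U^j_{z_j}$. By Lemmas~\ref{partition}(a) and~\ref{coupling}, there are $\Phi_{w'}\in\G(2\eta_j)$ and a map $T_{w'}$ with law $\rho_{w'}$ such that
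\begin{equation}\label{child}
\|T_{w'}-\Phi_{w'}\circ T_w\|\le7\varepsilon_j .
\end{equation}

A \emph{branch for $\rho$} is an infinite word whose prefixes $w_j$ all satisfy $\theta_{w_j}(\rho)>0$. Along such a branch, \eqref{gronwall}, \eqref{child} and Lemma~\ref{partition}(a) give
\begin{equation}\label{increments}
\|T_{w_{j+1}}-T_{w_j}\|\le Cb^{-j},\qquad W_2(\rho_{w_j},\rho)\le Cb^{-j}.
\end{equation}
Hence $T_{w_j}$ converges in $\HH$ to a map $T_\infty$ whose law is exactly $\rho$.

This convergence is slow, but the tail of the branch is nearly a single analytic flow. Since $\sum_i2\eta_i\le1$, every composition of consecutive maps $\Phi_{w_i}$ belongs to $\G(1)$ and is $e$-Lipschitz. Telescoping \eqref{child} gives, for $J>j$,
\[
\|T_{w_J}-\Phi_{w_J}\circ\dots\circ\Phi_{w_{j+1}}\circ T_{w_j}\|\le7e\sum_{i\ge j}\varepsilon_i\le C\varepsilon_j .
\]
For a word $w$ of length $j$, let $V_w=\{P\circ T_w:P\in\Pi_n\}$, where $n\le C2^j$ makes the right side of \eqref{poly} at most $\varepsilon_j$ for $\ell=1$. Since $T_w$ takes values in $\Omega$, letting $J\to\infty$ gives
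\begin{equation}\label{tail}
\dist(T_\infty,V_{w_j})\le C\varepsilon_j,\qquad\dim V_{w_j}\le C2^{Dj}.
\end{equation}

\emph{Step 2: counting words.} Fix a $(d,L)$-family $\K$. Let $M_j$ be the number of words $w$ of length $j$ for which $\theta_w$ is positive somewhere on $\K$. Let $M_j'$ be the largest number of these functions that are positive at a single point of $\K$.

By Assumption~\ref{A2}, $\K$ is covered by $n_j\le C(2^{D+1}b)^{dj}$ flow balls of radius $\min_{i\le j}\eta_i/(4k_i)$. On each ball, the number of active words is at most a product of $j$ independent counts from Lemma~\ref{partition}(b). This product has $d$th moment at most $\gamma^{dj}$. Summing over the balls, and maximizing over them, gives respectively
\[
\E M_j\le n_j\gamma^j,\qquad\E M_j'\le n_j^{1/d}\gamma^j\le C(b^2/8)^j .
\]
Define $\kappa$ by $2^{\kappa-D}=2\gamma(2^{D+1}b)^d$, and set
\[
A=1+\sum_{j\ge1}\Big(2^{-(\kappa-D)j}M_j+(2/b)^{2j}M_j'\Big).
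\]
Then $\E A\le C$ and $M_j'\le A(b/2)^{2j}$. Let $V^j$ be the sum of the spaces $V_w$ over the $M_j$ active words. By \eqref{tail},
\begin{equation}\label{space}
\dim V^j\le CA2^{\kappa j},\qquad\dist(T_\infty,V^j)\le C\varepsilon_j
\end{equation}
for the limit $T_\infty$ of every branch for every $\rho\in\K$.

\emph{Step 3: the Borel encoding.} For $\rho\in\PP(\Omega)$, choose at each level the first index $z$ with $\theta_z^j(\rho)>0$. Let $S_{\rm b}(\rho)$ be the limit along this branch. This is an encoding, and it is a pointwise limit of Borel maps with finitely many values. Use \eqref{space} with the largest $j$ such that $CA2^{\kappa j}\le r$. This gives the stated bound. If there is no such $j$, the trivial bound $d_r\le R$ suffices.

\emph{Step 4: the continuous encoding.} The probability spaces $(\Omega_0,\bar\rho)$ and $([0,1)\times\Omega_0,du\otimes\bar\rho)$ are isomorphic modulo null sets. The induced linear isometry preserves the laws of maps. It is therefore enough to construct $S_{\rm c}$ with values in $L^2([0,1);\HH)$.

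Divide $[0,1)$ into half-open intervals $I_w(\rho)$ of lengths $\theta_w(\rho)$, where $w$ runs through the words of length $j$ in lexicographic order. These divisions are nested as $j$ increases. Let $S_j(\rho)(u)=T_w$ for $u\in I_w(\rho)$, and let $S_0=0$. The endpoints of the intervals are continuous in $\rho$, so each $S_j$ is continuous. By \eqref{increments}, the $S_j$ converge uniformly to a continuous map $S_{\rm c}$. Each $u$ selects a branch for $\rho$, so $S_{\rm c}(\rho)(u)$ has law $\rho$ for every $u$. Hence $S_{\rm c}$ is an encoding.

Let $\mathcal A_n$ denote averaging in $u$ over $n$ equal subintervals. For $\rho\in\K$, the difference $S_i(\rho)-S_{i-1}(\rho)$ is a step function with at most $M_i'$ steps. Its values have norm at most $Cb^{-i}$, and averaging changes it on at most $M_i'$ subintervals. Therefore
\[
\|(I-\mathcal A_n)S_{\rm c}(\rho)\|\le\sum_{i\ge1}Cb^{-i}\sqrt{M_i'/n}\le C\sqrt{A/n}.
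\]
By \eqref{space}, each value of $\mathcal A_nS_{\rm c}(\rho)$ is within $C\varepsilon_j$ of $V^j$. The step functions on these $n$ subintervals with values in $V^j$ thus form a space of dimension at most $CnA2^{\kappa j}$ that approximates $S_{\rm c}(\K)$ within $C\varepsilon_j+C\sqrt{A/n}$. Take the least $j\ge1$ with $2^j\ge\log(2r)$, and let $n=\lfloor r/(CA2^{\kappa j})\rfloor$. This gives the stated bound. If $n=0$, the bound again follows from $d_r\le R$.
\end{proof}

\paragraph{$\bullet$ Combining the estimates.}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{upper} and~\ref{lower} prove (i) for OT maps. By \eqref{signorm} and the Poincar\'e inequality on $\Omega_0$, the linear map $\Psi\mapsto\nabla\phi$ is an isomorphism from the mean-zero functions in $L^2(\Omega_0)$ onto a closed subspace of $\HH$. Passing between $\nabla\phi$ and $I-\nabla\phi$ costs at most one dimension. This proves (i) for signatures.

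For (ii), let $\rho_t=(O_t)_\#\rho_0$ and $n_t=O_te_1$. Then $\rho_\pi=\rho_0$ and $n_\pi=-n_0$. The functions $f_t=T(\rho_t)\cdot n_t$ form a continuous path with $f_\pi=-f_0$. They lie in the span of the first two components of the elements of $V$, which has dimension at most $2r$. Since $\big||y\cdot n_t|-1\big|\le\dist(y,\{\pm n_t\})$,
\[
\big\||f_t|-1\big\|\le W_2\big(T(\rho_t)_\#\bar\rho,\tfrac12\delta_{n_t}+\tfrac12\delta_{-n_t}\big)\le W_2\big(T(\rho_t)_\#\bar\rho,\rho_t\big)+\sigma .
\]
Lemma~\ref{signs} gives \eqref{barrier}. Taking $T=\Proj_VS$ and using \eqref{decode} gives the bound for widths.

Suppose now that $\supp\rho_0$ misses $\{x_1=0\}$ and that \eqref{diverge} fails. Lemma~\ref{particles} gives a continuous map $y:\K\to\R^D$ with $y(\rho)\in\supp\rho$. The continuous function $t\mapsto y(\rho_t)\cdot n_t$ never vanishes, yet it takes opposite values at $0$ and $\pi$. This contradiction proves \eqref{diverge}.

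Part (iii) is Lemma~\ref{construction}.
\end{proof}

\section{Examples and consequences}\label{sec:examples}

\subsection{Continuity equation}

For OT maps, the barrier requires neither symmetry nor periodicity. It occurs for every flow other than a combination of translations and dilations. This is a quantitative counterpart of the special role of those maps in \cite{ALR,MC}.

\begin{proposition}
Let $D\ge2$, and let $\Phi_t$, $t\in[0,1]$, be the flow of a continuous curve in $\mathcal V$. Let $U$ be an open ball with $\Phi_t(U)\subset\Omega$ for all $t$. For $\rho_0$ supported in $U$, set $\K=\{(\Phi_t)_\#\rho_0\}$. One of the following holds.
\begin{enumerate}
\item[(a)] Each $\Phi_t$ has the form $x\mapsto\lambda_tx+b_t$, and $d_{D+1}(\SOT(\K))=0$ for every $\rho_0$.
\item[(b)] Some two-point measure $\rho_0$ gives $d_r(\SOT(\K))\asymp r^{-1/2}$, and some $C^\infty$ density $\rho_0$ gives \eqref{diverge} with $S=\SOT$.
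\end{enumerate}
\end{proposition}

\begin{proof}
If the maps have the form in (a), then $\lambda_t>0$ and the OT maps are $\lambda_t\SOT(\rho_0)+b_t$. This proves the claim on widths.

Suppose that the direction of $\Phi_t(y)-\Phi_t(y')$ is independent of $t$ for all distinct $y,y'\in U$. Then every vector is an eigenvector of $\nabla\Phi_t(y)$, so $\nabla\Phi_t(y)=\lambda_t(y)I$. Since $D\ge2$, the symmetry of second derivatives makes $\lambda_t$ constant on $U$. By analyticity we are in case (a).

Otherwise there are two trajectories $y_0(t)$ and $y_1(t)$ whose difference changes direction. Place mass $1/2$ on each. The OT map is $y_0(t)+(y_1(t)-y_0(t))\one_{H_t}$, where $H_t$ is the half-space of mass $1/2$ with inner normal $y_1(t)-y_0(t)$. Taking components and adding the constants gives $d_{Dr+1}(\{\one_{H_t}\})\le Cd_r(\SOT(\K))$, with $C$ depending on the trajectories. Choose a time at which the unit normal is not locally constant. Rotate coordinates so that it equals $e_D$ there and the slope $\xi_1$ is not locally constant. Lemma~\ref{halfspaces} with $m=1$ and Lemma~\ref{upper} give the first claim in (b).

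Now replace the two masses by smooth bumps of radius $\delta$. If \eqref{diverge} fails, Lemma~\ref{particles} shows that almost every reference point is sent into the same moving bump at all times. For some fixed set $E$, the OT map is then within $O(\delta)$ of $y_0(t)+(y_1(t)-y_0(t))\one_E$ for every $t$. By the uniform continuity of $\SOT$, we get $\sup_t\|\one_E-\one_{H_t}\|=o(1)$ as $\delta\to0$. This is impossible for small $\delta$, because $H_t$ varies.
\end{proof}

\subsection{Rotating vortices}

Consider two identical bumps of width $\sigma\ll1$ that rotate about their midpoint, as in a co-rotating vortex pair. They may be smooth, and they may have positive tails, since \eqref{barrier} involves only their Wasserstein distance to two points. Every continuous pushforward model with error at most $\sigma$ needs
\[
r\ge\frac{c\,\sigma^{-2}}{\log(1/\sigma)}
\]
modes. In contrast, a mixture of $O(\sigma^{-1})$ snapshots, with weights from a partition of unity on $\K$, has error at most $\sigma$ by the convexity of $W_2^2$. This mixture also preserves mass and positivity.

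In three dimensions the obstruction does not need a disconnected support. Let $\rho_n$, $n\in\mathbb S^2$, be the rotated copies of a smooth axisymmetric density supported in a solid ring with axis $n$. They form a two-parameter family. A continuous selection $y(\rho_n)\in\supp\rho_n$ would give the nowhere vanishing tangent field $y-(y\cdot n)n$ on $\mathbb S^2$, which does not exist. By Lemma~\ref{particles}, every continuous encoding of this tumbling ring satisfies \eqref{diverge}.

\subsection{Adaptive references}

Yu et al.\ \cite{Yu} suggest adaptive or local references as a remedy for multimodal families. Switching among finitely many references does not improve the rate of OT maps. To see this, take the two-point family of Lemma~\ref{lower} with $d<D$. Split its parameter set into finitely many pieces, each with its own reference satisfying Assumption~\ref{A1}. The closure of some piece has nonempty interior. Widths do not change under closure, so Lemma~\ref{halfspaces} gives the lower bound $cr^{-1/(2d)}$ on that piece.

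On the other hand, a mixture of a few pushforwards with varying weights does escape the barrier, and it does so continuously.

\begin{proposition}\label{mixture}
For every $(d,L)$-family and every $r$, there are a space $V\subset\HH$ of dimension at most $r$, continuous maps $T_0,\dots,T_d:\K\to V$, and a continuous partition of unity $\theta_0,\dots,\theta_d$ on $\K$ such that
\[
\max_{\rho\in\K}W_2\Big(\sum_{i=0}^d\theta_i(\rho)\,T_i(\rho)_\#\bar\rho,\ \rho\Big)\le Ce^{-cr^{1/D}} .
\]
\end{proposition}

\begin{proof}
We may assume that $r\ge D$. Let $V=\{P\circ\SOT(\rho(0)):P\in\Pi_n\}$, with $n$ maximal subject to $\dim\Pi_n\le r$. By \eqref{poly}, each $\rho\in\K$ is within $\varepsilon=Ce^{-cr^{1/D}}$ of the law of an element of $V$.

The set $\K$ is a $W_2$-Lipschitz image of $[0,1]^d$. Its Hausdorff dimension, and hence its covering dimension, is at most $d$ \cite{HW}. By Ostrand's theorem \cite{Ostrand}, $\K$ has a finite cover by open sets of diameter at most $\varepsilon$ that splits into $d+1$ classes, where the sets in each class have disjoint closures. On each closure in class $i$, let $T_i$ be a fixed element of $V$ whose law is within $2\varepsilon$ of every point of that closure. Extend $T_i$ to $\K$ by Tietze's theorem. Choose $\theta_i$ subordinate to the union of class $i$. The convexity of $W_2^2$ gives the bound.
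\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

In one dimension, a single continuous transport encoding gives exponential convergence for all analytic flows and all initial data. In dimension two and higher, no such encoding exists. Optimal transport and transport signatures have the exact worst-case exponent $1/(2\min\{d,D\})$, and no continuous alternative has an exponent above $1/2$. The obstruction comes from combining continuous dependence on the state with reconstruction by a single pushforward. Theorem~\ref{main}(iii) and Proposition~\ref{mixture} show that giving up either requirement restores stretched-exponential convergence.

\paragraph{Limitations and future directions.}
The lower bounds are worst-case statements over initial data. They do not contradict the favorable experiments in \cite{Yu}, nor the error bound there, whose Lipschitz assumption on the signature fails in our examples. Theorem~\ref{main}(ii) concerns coefficients that are functions of the state. It does not constrain a Lagrangian method that remembers the history of the flow.

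The encodings in Theorem~\ref{main}(iii) use very large nets, so they establish existence and are not practical algorithms. Their bounds hold almost surely for each fixed family. We do not know whether one deterministic encoding achieves them for all families at once, and we have not optimized $\kappa$. Learning the mixtures of Proposition~\ref{mixture} from snapshots seems the most promising computational direction.

\end{document}
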